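# How Much Do Perfect Examples Reveal about Label Noise? The Minimax Rate for Smooth Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss correction needs the matrix $T$ of label flip probabilities. Patrini et al. estimate it from "perfect examples", whose clean class is certain, and find that this step limits their method. We determine how far it can be improved. We assume a fixed number of classes, $\beta$-Hölder class probabilities on a union of $d$-dimensional cubes, a feature density bounded above and below, and a matrix $T$ whose columns peak on the diagonal. If a fraction $\alpha$ of each class region is perfect, we find the minimax error for $T$ up to constants, uniformly over $\alpha\in[0,1]$.

The argmax rule guarantees error $(\log n/n)^{\beta/(2\beta+d)}$ from $n$ examples. For every fixed $\alpha\in(0,1)$, the best possible improvement is a factor of order $\log^2 n$, and a new estimator attains it. The rate $n^{-1/2}$ is possible if and only if $1-\alpha=O(n^{-d/(4\beta+2d)})$. The lower bound holds even when the feature distribution and the Bayes classifier are known.

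## 1. Introduction

Class-dependent label noise can be removed from a learning objective once the transition matrix $T$ is known. Patrini et al. [10] do this with their backward and forward corrections, and they also estimate $T$. At a perfect example of class $i$, the distribution of the noisy label is the $i$th row of $T$ [10, Theorem 3]. They therefore fit the noisy class probabilities and evaluate the fit at the point scoring highest for class $i$, or at a high percentile. Their experiments single out this estimate as the weak link of the method.

One might expect a much better estimator when perfect examples are plentiful. If 99% of the data are perfect, averaging their labels gives $T$ to accuracy $n^{-1/2}$. But the learner is not told which examples are perfect, and nearly perfect examples bias the average.

We quantify this obstacle. Let $\alpha$ be the perfect fraction of each class region, and set

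$$
\varepsilon=1-\alpha,\qquad \gamma=\frac d{4\beta+2d},\qquad s=\operatorname{artanh}\sqrt\varepsilon,\qquad \lambda_\alpha=\max\{1,\log(\varepsilon n^\gamma)\},
$$

and $r(\lambda)=(\lambda/n)^{\beta/(2\beta+d)}$. Under the smoothness, density and dominance assumptions of Section 3, we prove that the minimax error is

$$
\boxed{\ \mathcal R_n(\alpha)\asymp n^{-1/2}+r(\lambda_\alpha)\tanh^2(s/\lambda_\alpha)\ }\tag{1}
$$

with constants independent of $\alpha$. Table 1 lists special cases.

| Perfect fraction | Minimax error |
|---|---|
| $\alpha\le n^{-a}$, fixed $a>0$ | $r(\log n)$ |
| $n^{-a}\le\alpha\le1/2$ | $r(\log n)\,\log^2(1/\alpha)/\log^2n$ |
| $1/2\le\alpha\le1-n^{-\gamma'}$, fixed $\gamma'<\gamma$ | $r(\log n)\,(1-\alpha)/\log^2n$ |
| $1-\alpha=O(n^{-\gamma})$ | $n^{-1/2}$ |

*Table 1. Consequences of (1). The argmax rule, applied to a local polynomial fit, guarantees $r(\log n)$.*

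Our contributions, all within this model, are as follows.

- We prove the lower bound in (1) for all estimators. Even at $\alpha=0.99$, the dimension-dependent exponent of the argmax guarantee cannot be improved.
- We construct an estimator attaining (1). It replaces the choice of a percentile by a polynomial equation. On the range $\alpha\le1-n^{-\gamma'}$, it does not need to know $\alpha$.
- We show that, for $\alpha\le1-n^{-\gamma}$ and well-conditioned $T$, the same rate governs estimating the clean error of one fixed classifier. With $T$ known, that task has error $O(n^{-1/2})$.

## 2. Related work

*Noise rate estimation.* The estimator of [10] extends the binary methods of [8, 9]. Scott [14] obtains essentially parametric rates when a set of perfect examples of positive mass belongs to a known VC class. Ramaswamy et al. [11] use a kernel separability condition. Our lower bound shows that a constant mass of perfect examples and smoothness cannot replace such assumptions.

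The closest result on label noise is by Reeve and Kabán [12]. They estimate the supremum of a Hölder function with $\beta\le1$, and hence binary noise rates, with error $O(r(\log n))$ in our setting. They also find classification rates up to logarithms. Recently, de Juan et al. [3] gave finite-sample guarantees for $T$ through selective classification, and noted that the anchor-based estimator suffers from the dimension. We know of no earlier matching bounds in terms of the mass of perfect examples.

*One-sided contamination.* The closest statistical work is by Carpentier, Delattre, Roquain and Verzelen [2]. They find the minimax rate for the smallest mean of a Gaussian vector, given how many coordinates share it. The dependence on $\alpha$ in (1) parallels theirs. We borrow their strategy of matching moments for the lower bound and inverting a Chebyshev statistic for the upper bound.

Their model has no smoothing bias, which is the main difficulty here. Reducing our problem to a vector by binning incurs a bias of order $r(\lambda_\alpha)$. This exceeds the target by $\log^2n$ for fixed $\alpha$, and by a power of $n$ when $1-\alpha$ is polynomially small.

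*Nonsmooth functionals.* Moment matching and polynomial estimators go back to [7, 1]. For the $L_1$ norm over Hölder balls, the single-bandwidth analyses of [7, 6] leave a logarithmic gap. We combine many bandwidths through a truncated tensor product. This device is due to Smolyak [15], and related truncations appear in [5, 13]. We show that it can be used at degrees as large as a multiple of $\log n$, with a bias proportional to the imperfect mass.

## 3. Preliminaries

There are $c\ge2$ classes. We observe $n$ independent pairs $(x,\tilde y)$. Write $p_i(x)=\Pr(y=i\mid x)$ and $T_{ij}=\Pr(\tilde y=j\mid y=i,x)$, where $T$ does not depend on $x$. The noisy class probabilities are $q(x)=T^\top p(x)$.

The feature space $\mathcal X\subset\mathbb R^d$ is a union of disjoint closed unit cubes $K_1,\dots,K_c$. No relation between cubes and classes is assumed. We use several cubes because, on a single cube, smoothness forces an ambiguous band between classes and keeps $\alpha$ away from one. The proof of the upper bound works for any fixed number of cubes, including one.

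Fix $\beta,L>0$, $B\ge c$ and $\kappa\in(0,1)$. Let $\mathcal P(\alpha)$ consist of the models satisfying the following conditions.

1. The density of $x$ lies in $[1/B,B]$.
2. On each cube, every $p_i$ has continuous derivatives up to order $\beta_0=\lceil\beta\rceil-1$. Those of order $\beta_0$ are Hölder with exponent $\beta-\beta_0$ and constant $L$.
3. $T_{ii}\ge T_{li}+\kappa$ for all $l\ne i$.
4. The *class region* $S_i=\{p_i>1/2\}$ has probability at least $1/(2c)$. The *perfect set* $Z_i=\{p_i=1\}$ is nonempty, and $\Pr(Z_i)\ge\alpha\Pr(S_i)$.

Condition 3 ensures that the maximizers of $q_i$ are perfect examples of class $i$, as the argmax rule requires. The classes $\mathcal P(\alpha)$ shrink as $\alpha$ grows. Define

$$
\mathcal R_n(\alpha)=\inf_{\hat T}\sup_{\mathcal P(\alpha)}\mathbb E\max_{i,j}|\hat T_{ij}-T_{ij}|.
$$

Constants, including the threshold above which $n$ is assumed to lie, depend only on $(c,d,\beta,L,B,\kappa)$. The value of $C$ may change between occurrences. We write $|E|$ for the Lebesgue measure of a set $E$. Note that $\cosh^2s=1/\alpha$ and $\sinh^2s=\varepsilon/\alpha$.

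For $1\le\lambda\le\log n$, put

$$
h(\lambda)=1/\lceil(n/\lambda)^{1/(2\beta+d)}\rceil,\qquad\text{so that}\qquad h^\beta\asymp r(\lambda),\quad nh^d\asymp\lambda/r(\lambda)^2 .
$$

The Chebyshev polynomial $Q_k$ satisfies $Q_k(\cos t)=\cos kt$ and $Q_k(\cosh t)=\cosh kt$.

## 4. The limits of noise estimation

### 4.1 The lower bound

We first construct two distributions with the same low moments and different left endpoints. Each must put substantial mass exactly at its endpoint.

**Lemma 1.** *Let $k\ge1$, $\sigma>0$ and $\delta=\tanh^2(\sigma/k)$. There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[\delta,1]$ with the same first $k$ moments, such that $\nu_0(\{0\})$ and $\nu_1(\{\delta\})$ are at least $1/\cosh^2\sigma$.*

**Proof.** Take the nodes $y_j=\frac{1+\delta}2-\frac{1-\delta}2\cos(j\pi/k)$ for $0\le j\le k$. By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies

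$$
P(0)=\sum_jw_jP(y_j),\qquad w_j=\prod_{l\ne j}\frac{y_l}{y_l-y_j}.
$$

The sign of $w_j$ is $(-1)^j$. Also $w_0\ge1$ and $\sum_jw_j=1$. The choice $P(y)=Q_k\big(\frac{1+\delta-2y}{1-\delta}\big)$ gives $\sum_j|w_j|=\cosh2\sigma$. Hence the weights with even index sum to $\cosh^2\sigma$.

Let $\nu_1$ put mass $w_j/\cosh^2\sigma$ at $y_j$ for even $j$. Let $\nu_0$ put mass $1/\cosh^2\sigma$ at zero and $|w_j|/\cosh^2\sigma$ at $y_j$ for odd $j$. The interpolation identity says that their moments agree. ∎

**Theorem 1.** *For all $\alpha\in[0,1]$, $\mathcal R_n(\alpha)$ is at least a constant times the right side of (1). This holds even if $x$ is known to be uniform and the Bayes classifier is known to predict $i$ on $K_i$.*

**Proof.** Put $\tau=(1+\kappa)/2$ and $T^0=\tau I+(1-\tau)\mathbf 1\mathbf 1^\top/c$. Let $t_1,t_2$ be its first two rows. Throughout, $x$ is uniform, and $p_i=1$ on $K_i$ for $i\ge2$.

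*Reductions.* First let $p_1=1$ on $K_1$, and perturb the first row of $T^0$ by a small multiple of $n^{-1/2}(t_2-t_1)$. The two laws of the sample have small Kullback–Leibler divergence. Le Cam's two-point method gives the term $n^{-1/2}$.

This term dominates (1) when $\varepsilon<n^{-\gamma}$. Moreover, (1) has order $r(\log n)$ for all $\alpha\le n^{-\gamma/2}$. Since the classes are nested, we may assume

$$
n^{-\gamma/2}\le\alpha\le1-n^{-\gamma}.
$$

Write $\lambda=\lambda_\alpha$ and $h=h(\lambda)$. In this range $\alpha\ge e^{-\lambda}$.

*The two priors.* Apply Lemma 1 with $\sigma=s/2^{d+1}$ and $k=\lceil C_1\lambda\rceil$, where $C_1\ge e^2$ is a large constant. Let $\omega=1/\cosh^2\sigma$. Convexity of $\log\cosh$ and concavity of $\tanh$ give

$$
\omega^{2^d}\ge\sqrt\alpha,\qquad \tanh^2(s/\lambda)\lesssim\delta\le1-\omega\le\varepsilon.\tag{2}
$$

In particular, every moment of positive order of $\nu_0$ or $\nu_1$ lies in $[0,2\varepsilon]$.

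Identify $K_1$ with $[0,1]^d$. Fix a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Under hypothesis $b\in\{0,1\}$, draw independent $\xi_z\sim\nu_b$ and set

$$
f(x)=\sum_{z\in\{0,\dots,1/h\}^d}\xi_z\,\varphi(x/h-z).
$$

Then $b\delta\le f\le1$ on $K_1$. Let $a=c_1h^\beta$ for a small constant $c_1$. Obtain $T^b$ from $T^0$ by replacing its first row with $t_1+ab\delta(t_2-t_1)$. On $K_1$, put

$$
p_2=\frac{a(f-b\delta)}{1-ab\delta},\qquad p_1=1-p_2.\tag{3}
$$

Under both hypotheses, the noisy probabilities on $K_1$ are

$$
q=t_1+af\,(t_2-t_1).\tag{4}
$$

The matrices $T^0$ and $T^1$ differ by $\tau a\delta$ in entry $(1,1)$.

*Membership in the model.* The Hölder seminorm of $f$ is at most $Ch^{-\beta}$. Conditions 1–3 therefore hold for small $c_1$ and large $n$, and $S_i=K_i$ for all $i$.

A grid cell of side $h$ in $K_1$ is perfect if its $2^d$ corner coefficients all equal $b\delta$. By (2), the fraction of cells with this property has mean at least $\sqrt\alpha$. Each cell's indicator has variance at most $\varepsilon$ and is independent of all but $3^d$ indicators. So the fraction has variance at most $3^d\varepsilon h^d$. Since $\sqrt\alpha-\alpha\ge\sqrt\alpha\,\varepsilon/2$, Chebyshev's inequality shows that condition 4 fails with probability at most $Ch^d/(\alpha\varepsilon)=o(1)$.

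*Indistinguishability.* Give the learner a Poisson sample of mean size $2n$. It contains at least $n$ examples with probability $1-o(1)$. Colour the sites $z$ by their residues modulo 2. We replace $\nu_0$ by $\nu_1$ in (4) one colour at a time.

For one such step, condition on the coefficients of the other colours. The bumps of the current colour have disjoint supports. The data on these supports are independent, and the law of the remaining data does not change.

Consider one support. Let $\Lambda_\xi$ be the likelihood ratio of coefficient $\xi$ against coefficient zero. It is a product over the observations of factors $1+\xi\chi(x,\tilde y)$. Here $\mathbb E_0[\chi\mid x]=0$, and $|\chi|\le Ca$ because all entries of (4) are at least $(1-\tau)/c$. The exponential formula for Poisson processes gives

$$
\mathbb E_0\Lambda_\xi\Lambda_{\xi'}=e^{v\xi\xi'},\qquad 0\le v\le Cna^2h^d\le\lambda,
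$$

provided $c_1$ is small. Because of the atom at zero, $\int\Lambda_\xi\,d\nu_0\ge\omega\ge e^{-\lambda}$. The $\chi^2$ divergence of the $\nu_1$ mixture from the $\nu_0$ mixture is thus at most

$$
e^\lambda\sum_{m>k}\frac{v^m}{m!}\Big(\int\xi^m\,d(\nu_1-\nu_0)\Big)^2\le4\varepsilon^2e^{\lambda-k}.
$$

The last step uses $v^m/m!\le(ev/m)^m\le e^{-m}$ for $m>k$.

There are at most $Cn^{2\gamma}$ sites, and $\varepsilon^2n^{2\gamma}\le e^{2\lambda}$. One colour therefore contributes Kullback–Leibler divergence at most $Ce^{3\lambda-k}$. Apply Pinsker's inequality, average over the conditioning, and sum over the $2^d$ colours. For large $C_1$, the two hypotheses are within total variation $1/2$.

Consequently, any estimator errs by at least $\tau a\delta/2$ with probability at least $1/4-o(1)$ on some member of $\mathcal P(\alpha)$. By (2), $a\delta\gtrsim r(\lambda)\tanh^2(s/\lambda)$. ∎

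Since the feature distribution is known in this construction, additional unlabeled examples cannot help.

### 4.2 Local fits and a first estimate

For the upper bound, fix $i,j$ and define

$$
V=\mathbf 1\{\tilde y=i\}+\tfrac\kappa2\mathbf 1\{\tilde y=j\},\qquad g(x)=\mathbb E[V\mid x],\qquad\theta=T_{ii}+\tfrac\kappa2T_{ij}.
$$

The matrix $T$ is a fixed linear function of these $c^2$ values of $\theta$. It therefore suffices to estimate one of them. The function $g$ is $\beta$-Hölder, and condition 3 gives

$$
\theta-g\ge\tfrac\kappa2(1-p_i).
$$

Write $Z=Z_i$, $S=S_i$ and $A=S\setminus Z$. Then $g=\theta$ on $Z$, $g\le\theta$ everywhere, and $g\le\theta-\kappa/4$ outside $S$. For $\alpha>0$, conditions 1 and 4 give

$$
|Z|\ge\frac\alpha{2cB},\qquad|A|\le B\varepsilon,\qquad|A|\le B^2|Z|\sinh^2s.\tag{5}
$$

Call a quantity *negligible*, written $\mathrm{negl}$, if it is at most $\exp(-n^{\Omega(1)})$. It remains negligible after multiplication by $e^{C\log^2n}$.

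We split the data into batches with independent Poisson sizes of total mean $n/2$. The probability of needing more than $n$ examples is negligible. We may thus analyze the batches as independent Poisson processes.

Consider a batch of mean size $N\le n$ and a cube $I\subset\mathcal X$ of side $t$. Let $\psi$ list an orthonormal basis of the polynomials of degree at most $\beta_0$, under the uniform probability on $I$. Put

$$
\Gamma=(Nt^d)^{-1}\sum_{x_l\in I}\psi(x_l)\psi(x_l)^\top.
$$

Call $I$ *regular* if it contains at most $2BNt^d$ points and the eigenvalues of $\Gamma$ are at least $1/(2B)$. On a regular cube, the *local fit* is

$$
\hat g(x)=\sum_{x_l\in I}H_l(x)V_l,\qquad H_l(x)=(Nt^d)^{-1}\psi(x)^\top\Gamma^{-1}\psi(x_l).
$$

Otherwise set $\hat g=0$. A *fit at scale $t$* applies this rule on every cell of the grid of side $t$.

**Lemma 2.** *Suppose $Nt^d\ge n^{\Omega(1)}$ and $t$ is sufficiently small. Then:*

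*(a) for $x\in I$, $\ |\mathbb E\hat g(x)-g(x)|\le Ct^\beta$ and $\mathbb E(\hat g(x)-g(x))^2\le Ct^{2\beta}+C/(Nt^d)$;*

*(b) for $y>0$, $\ \Pr\big(\sup_I|\hat g-g|>Ct^\beta+C\sqrt{y/(Nt^d)}\big)\le Ce^{-y}+\mathrm{negl}$;*

*(c) for almost every $x\in I\cap Z$, $\ |\mathbb E\hat g(x)-\theta|\le Ct^\beta|I\cap A|/|I|+\mathrm{negl}$.*

**Proof.** We have $\|\psi\|\le C$, and the eigenvalues of $\mathbb E\Gamma$ are at least $1/B$. Apply Bernstein's inequality for Poisson sums to the entries of $\Gamma$ and to the number of points. It shows that irregularity has negligible probability.

On a regular cube, $|H_l|\le C/(Nt^d)$ and $\sum_l|H_l|\le C$. The weights reproduce polynomials of degree at most $\beta_0$. Taylor's theorem therefore bounds the bias given the features by $Ct^\beta$. Each coefficient of the remaining polynomial is a weighted sum of independent bounded centred variables, with squared weights summing to at most $C/(Nt^d)$. This proves (a), and Hoeffding's inequality proves (b).

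The gradient of a $C^1$ function vanishes almost everywhere on any given level set [4]. By induction, all derivatives of $g$ of orders $1,\dots,\beta_0$ vanish at almost every point of $Z$. If $I$ contains such a point, then $|g-\theta|\le Ct^\beta$ throughout $I$, and hence $I\subset S$. On a regular cube, the conditional bias is $\sum_lH_l(x)(g(x_l)-\theta)$. Only points in $I\cap A$ contribute, and their expected number is at most $BN|I\cap A|$. This proves (c). ∎

Fit $g_0$ at scale $h(\log n)$ on a batch of mean size $n/8$. By (b) and a union bound, with probability $1-O(n^{-2})$,

$$
\|g_0-g\|_\infty\le\rho_0:=C\,r(\log n).
$$

The same bound holds for fits $\hat q_j$ of $q_j$. By condition 3, a point maximizing $\hat q_i$ to within $\rho_0$ has $1-p_i\le3\rho_0/\kappa$. This proves the $O(r(\log n))$ guarantee for the argmax rule over $\mathcal X$.

Let $\theta_0=\sup g_0$ and $S_0=\{g_0\ge\theta_0-2\rho_0\}$. On a second batch of mean size $n/8$, average the responses whose features lie in $S_0$, using zero if there are none. Clip the average to $[\theta_0-\rho_0,\theta_0+\rho_0]$ and call it $\tilde\theta$.

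On the event above, $|\tilde\theta-\theta|\le2\rho_0$. Also $Z\subset S_0\subset S$, and $g\ge\theta-4\rho_0$ on $S_0$. If $\alpha\ge1/2$, Hoeffding's inequality then gives

$$
|\tilde\theta-\theta|\le4\rho_0\varepsilon+C\sqrt{\log n/n}
$$

with probability $1-O(n^{-2})$. Use the first bound when $\varepsilon\ge n^{-\gamma/2}$ and the second otherwise. In all cases,

$$
|\tilde\theta-\theta|\le C\,r(\lambda_\alpha)\quad\text{with probability }1-O(n^{-2}).\tag{6}
$$

### 4.3 Moments near the maximum

We next estimate moments of $g$ near its maximum, far more accurately than any one fit estimates $g$. Choose $\lambda$ with

$$
\lambda_0\le\lambda\le\log(\varepsilon n^\gamma),\tag{7}
$$

and put

$$
h=h(\lambda),\qquad\rho=C_0r(\lambda),\qquad k=\lfloor c_0\lambda\rfloor,\qquad D=\Big\lfloor\frac{(1-2\gamma)\lambda}{4d}\Big\rfloor.
$$

The constants are chosen in this order: $C_0$ large, $c_0\le1/16$ small, and $\lambda_0\ge1/c_0$ large. The constants $C$ in this subsection do not depend on $c_0$.

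Condition on $\tilde\theta$ and assume $|\tilde\theta-\theta|\le\rho$. Define

$$
u=(g-\tilde\theta)/\rho,\qquad U=1+|u|,\qquad F=\{u<-3\}.
$$

Then $u\le1$ and $Z\subset\mathcal X\setminus F\subset S$.

Fit $\tilde g$ at scale $h$ on a third batch of mean size $n/8$. Set $W(x)=\mathbf 1\{\tilde g(x)\ge\tilde\theta-2\rho\}$ and $w(x)=\mathbb EW(x)$. For large $C_0$, Lemma 2(b) gives

$$
\Pr(|\tilde g(x)-g(x)|\ge y\rho)\le Ce^{-\lambda y^2}+\mathrm{negl}\qquad(y\ge1).
$$

Hence $w\ge1/2$ on $Z$. On $F$, take $y=|u|-2$. Then $U^{4k}\le(4y)^{4k}\le e^{\lambda y^2/2}$, and also $U^{4k}\le e^{C\log^2n}$. It follows that $wU^{4k}\le Ce^{-\lambda y^2/2}+\mathrm{negl}$ on $F$. Outside $S$ we have $y\ge n^{\Omega(1)}$. Since $F\cap S\subset A$, we obtain

$$
wU^{4k}\le C^k\text{ on }\mathcal X,\qquad wU^{4k}\le\mathrm{negl}\text{ outside }S,\qquad\int_FwU^{4k}\le C\varepsilon e^{-\lambda/2}.\tag{8}
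$$

Here and below, negligible terms can be absorbed because (7) makes $\varepsilon$, $e^{-\lambda}$ and $2^{-D}$ at least $n^{-C}$.

Take $2k$ more batches, each of mean size $N=n/(16k)$. On batch $l$, compute fits $\hat g_{l,m}$ at scales $h2^{-m}$ for $0\le m\le D$. Lemma 2 applies at every scale, because $Nh^d\gtrsim\rho^{-2}\gtrsim(n/\log n)^{1-2\gamma}$ and $2^{dD}\le n^{(1-2\gamma)/8}$. Put

$$
\Delta_{l,0}=\frac{\hat g_{l,0}-\tilde\theta}\rho,\qquad\Delta_{l,m}=\frac{\hat g_{l,m}-\hat g_{l,m-1}}\rho\quad(1\le m\le D).
$$

For $0\le J\le2k$, estimate $M_J=\int wu^J$ by

$$
\hat M_J=\int_{\mathcal X}W(x)\sum_{m_1+\dots+m_J\le D}\ \prod_{l=1}^J\Delta_{l,m_l}(x)\,dx,\tag{9}
$$

where $\hat M_0=\int W$. Restricting the *sum* of the levels lets any factor use a fine scale, but prevents many factors from doing so together.

**Lemma 3.** *There is $\eta\in(0,1/4]$, depending only on $\beta$ and $d$, such that*

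$$
\mathbb E|\hat M_J-M_J|\le C^k\varepsilon e^{-2\eta\lambda}\qquad(0\le J\le2k).
$$

**Proof.** *Bias.* Let $e_m=\mathbb E\Delta_{l,m}$ for $m\le D$, and let $e_{D+1}=u-\sum_{m\le D}e_m$. Lemma 2(a) gives $|e_0|\le CU$ and $|e_m|\le C2^{-\beta m}$ for $m\ge1$.

For a fit at scale $t$, use Lemma 2(a) on $A$ and Lemma 2(c) on $Z$, and sum over cells. This gives $\int_S|\mathbb E\hat g-g|\le Ct^\beta|A|+\mathrm{negl}$. Therefore

$$
\int_S|e_m|\le C\varepsilon2^{-\beta m}\qquad(1\le m\le D+1).\tag{10}
$$

Write $|\mathbf m|=m_1+\dots+m_J$. Since $u=\sum_{m=0}^{D+1}e_m$ and the batches are independent,

$$
M_J-\mathbb E\hat M_J=\sum_{\substack{\mathbf m\in\{0,\dots,D+1\}^J\\|\mathbf m|>D}}\int w\prod_{l=1}^Je_{m_l}.
$$

Every term has a factor with $m_l\ge1$. Apply (10) to that factor, the pointwise bounds to the others, and (8) to $wU^J$. The term is at most $C^k\varepsilon2^{-\beta|\mathbf m|}$ in absolute value. Moreover,

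$$
\sum_{|\mathbf m|>D}2^{-\beta|\mathbf m|}\le2^{-\beta D/2}\Big(\sum_{m\ge0}2^{-\beta m/2}\Big)^J.
$$

The bias is thus at most $C^k\varepsilon2^{-\beta D/2}$.

*Variance.* Lemma 2(a) gives $(\mathbb E\Delta_{l,m}^2)^{1/2}\le CU2^{dm/2}$. Also

$$
\sum_{|\mathbf m|\le D}2^{d|\mathbf m|/2}\le2^{dD}\Big(\sum_{m\ge0}2^{-dm/2}\Big)^J.
$$

By independence, Minkowski's inequality and (8), the integrand of (9) has second moment at most $C^k2^{2dD}$ at every $x$. Its integrals over different cells of side $h$ are independent, since the batches are Poisson. There are $ch^{-d}$ cells, so

$$
\operatorname{Var}\hat M_J\le C^k2^{2dD}h^d.
$$

By (7), $h^{d/2}\le(\lambda/n)^\gamma\le\lambda^\gamma\varepsilon e^{-\lambda}$. Since $2^{dD}\le e^{\lambda/4}$, the standard deviation is at most $C^k\varepsilon e^{-\lambda/2}$. The definition of $D$ now gives the claim. ∎

The factor $\varepsilon$ in (10) is what carries the estimator all the way to the parametric threshold. It requires no assumption on the shape of $Z$.

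### 4.4 The complete estimator

For $v\in[-1,1]$, define

$$
P_v(u)=Q_k\Big(1+\frac{u-v}2\Big)^2-1=\sum_{J=0}^{2k}a_J(v)u^J,\qquad\hat\Psi(v)=\sum_Ja_J(v)\hat M_J.
$$

The polynomial $P_v$ is nonpositive on $[-3,v]$ and grows quickly to the right of $v$. Its integral therefore detects whether the proposed maximum $v$ is too low.

> **Algorithm 1: Noise estimation from moments**
>
> **Input:** the noisy sample, the model constants and a parameter $\lambda$.
>
> For each pair $(i,j)$:
> 1. Compute $\tilde\theta$ as in Section 4.2.
> 2. Compute $\hat M_0,\dots,\hat M_{2k}$ by (9).
> 3. Let $\hat v$ be the smallest $v\in[-1,1]$ with $\hat\Psi(v)\le0$, or $1$ if there is none.
> 4. Set $\hat\theta_{ij}=\tilde\theta+\rho\hat v$, clipped to $[0,2]$.
>
> **Output:** $\hat T_{ii}=\hat\theta_{ii}/(1+\kappa/2)$, and $\hat T_{ij}=2(\hat\theta_{ij}-\hat T_{ii})/\kappa$ for $j\ne i$.

**Theorem 2.** *For every $\alpha\in[0,1]$, Algorithm 1 with $\lambda=\max\{\lambda_0,\lambda_\alpha\}$ has expected error at most a constant times the right side of (1), uniformly over $\mathcal P(\alpha)$. For fixed $\gamma'\in(0,\gamma)$, the single choice $\lambda=(\gamma-\gamma')\log n$ does so for all $\alpha\le1-n^{-\gamma'}$, with constants also depending on $\gamma'$.*

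**Proof.** First assume (7), and condition on $\tilde\theta$ with $|\tilde\theta-\theta|\le\rho$. Then $|\hat\theta-\theta|\le2\rho$. If $\alpha<e^{-\eta\lambda/2}$, we have $s\ge\eta\lambda/4$, so this error is already $O(\rho\tanh^2(s/\lambda))$. Assume from now on that $\alpha\ge e^{-\eta\lambda/2}$, which gives $s\le C\lambda$.

*Error in the equation.* Define

$$
\Psi(v)=\int_{\mathcal X\setminus F}wP_v(u),\qquad\mathcal E=\sup_{|v|\le1}|\hat\Psi(v)-\Psi(v)|.
$$

The recurrence $Q_{k+1}(z)=2zQ_k(z)-Q_{k-1}(z)$ gives $\sum_J|a_J(v)|\le25^k+1$. By Lemma 3 and (8), $\mathbb E\mathcal E\le C^k\varepsilon e^{-2\eta\lambda}$. We now fix $c_0$ so small that

$$
\mathbb E\mathcal E\le\varepsilon e^{-\eta\lambda}.\tag{11}
$$

Let $v_*=(\theta-\tilde\theta)/\rho$ and $\zeta=2\mathcal E/|Z|$. We claim that

$$
|\hat v-v_*|\le C(s^2/k^2+\zeta).\tag{12}
$$

This is immediate if $\zeta\ge1$, so suppose $\zeta<1$. Recall that $u=v_*$ and $w\ge1/2$ on $Z$, and that $-3\le u\le v_*$ on $\mathcal X\setminus F$.

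*The solution is not too high.* Put $v_+=v_*+2(1-\cos(\sigma_+/k))$, where $\sigma_+=\arcsin\sqrt\zeta$. Suppose $v_+\le1$. Then $P_{v_+}(u)\le0$ on $\mathcal X\setminus F$, and $P_{v_+}(u)=-\zeta$ on $Z$. Hence

$$
\Psi(v_+)\le-\zeta|Z|/2=-\mathcal E,
$$

so $\hat\Psi(v_+)\le0$. Therefore $\hat v\le v_+\le v_*+C\zeta$. The same conclusion is trivial if $v_+>1$.

*The solution is not too low.* Define $\sigma_-\ge0$ by $\sinh^2\sigma_-=2B^2\sinh^2s+\zeta$, and put $v_-=v_*-2(\cosh(\sigma_-/k)-1)$. If $-1\le v<v_-$, then $P_v(u)>\sinh^2\sigma_-$ on $Z$. Since $P_v\ge-1$ everywhere, (5) gives

$$
\Psi(v)>\tfrac12|Z|\sinh^2\sigma_--|A|\ge\mathcal E.
$$

Thus $\hat\Psi(v)>0$ for all such $v$, and $\hat v\ge v_-$. Subadditivity of $\operatorname{arsinh}$ gives $\sigma_-\le2Bs+\sqrt\zeta\le Ck$. Hence $v_*-v_-\le C\sigma_-^2/k^2$, which proves (12).

*The risk.* Combining (5), (11) and (12),

$$
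\mathbb E|\hat\theta-\theta|\le C\rho\Big(\frac{s^2}{\lambda^2}+\varepsilon e^{-\eta\lambda/2}\Big)\le C\,r(\lambda)\tanh^2(s/\lambda).
$$

The last step uses $\varepsilon=\tanh^2s\le s^2$ and $s\le C\lambda$.

If $\lambda_\alpha\ge\lambda_0$, then (7) holds for $\lambda=\lambda_\alpha$. By (6), failure of the first estimate adds only $O(n^{-2})$. If $\lambda_\alpha<\lambda_0$, apply this result to the larger class $\mathcal P(1-e^{\lambda_0}n^{-\gamma})$. The algorithm is the same, and the bound is $O(r(1)n^{-\gamma})=O(n^{-1/2})$.

Finally, if $\varepsilon\ge n^{-\gamma'}$, then $\lambda=(\gamma-\gamma')\log n$ satisfies (7) and is comparable to $\lambda_\alpha$. The same proof applies after enlarging $C_0$. ∎

Theorems 1 and 2 prove (1). Since $\tanh(s/\lambda)\ge\sqrt\varepsilon/\lambda$, they also give

$$
\sqrt n\,\mathcal R_n(\alpha)\gtrsim\varepsilon n^\gamma/\lambda_\alpha^2.
$$

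The rate is therefore $n^{-1/2}$ exactly when $\varepsilon n^\gamma$ stays bounded.

### 4.5 Digression: validation with noisy labels

Given a well-conditioned $T$, the backward-corrected 0–1 loss is a bounded, unbiased estimate of a classifier's clean error [10, Theorem 1]. Its sample mean has error $O(n^{-1/2})$. One could hope to reach this accuracy without estimating $T$. That is impossible even for one fixed classifier.

**Theorem 3.** *Let $\alpha\le1-n^{-\gamma}$. Restrict $\mathcal P(\alpha)$ to invertible matrices with $\|T^{-1}\|_{\infty\to\infty}\le4$. Consider the classifier that predicts $i$ on $K_i$. The minimax absolute error for estimating its clean error rate has order (1).*

**Proof.** For the upper bound, run Algorithm 1 on half of the sample. Replace $\hat T$ by a nearest stochastic matrix obeying the inverse bound, which at most doubles its error. Average the backward-corrected loss on the other half. The identity $\hat T^{-1}-T^{-1}=\hat T^{-1}(T-\hat T)T^{-1}$ gives the result.

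For the lower bound, we may again assume $\alpha\ge n^{-\gamma/2}$ and use the priors of Theorem 1. They obey the inverse bound for large $n$, since $\|(T^0)^{-1}\|_{\infty\to\infty}<3$. By (3), the clean error under hypothesis $b$ is

$$
\frac{a(\bar f-b\delta)}{c(1-ab\delta)},\qquad\bar f=\int_{K_1}f.
$$

The variable $\bar f$ has the same mean under both priors. Its variance is at most $2\varepsilon h^d$, which is $o(\delta^2)$ because $\delta\gtrsim\varepsilon/\lambda^2$ and $\varepsilon\ge n^{-\gamma}$. The clean errors therefore concentrate, to within $o(a\delta)$, at two values at least $a\delta/(2c)$ apart.

The total variation bound in Theorem 1 now gives error at least a constant times $a\delta$. For $\varepsilon\ge n^{-\gamma}$, this is also at least a constant times $n^{-1/2}$. ∎

## 5. Discussion and Conclusion

Perfect examples identify the noise matrix, but having many of them helps little when only smoothness is assumed. Raising their share from zero to any fixed fraction below one gains a factor of order $\log^2n$. Parametric accuracy returns only when the imperfect fraction falls to order $n^{-d/(4\beta+2d)}$. At a fixed perfect fraction, any polynomial improvement on the argmax guarantee must use further information, such as clean labels or the structural assumptions of [11, 14].

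Our results are asymptotic, and we make no claim about the practical performance of Algorithm 1. It uses the smoothness and the other model constants, and the number of classes is fixed. Adaptation to unknown smoothness and the optimal dependence on the number of classes remain open. The latter matters for the CIFAR-100 regime, where the estimator of [10] had the most difficulty.
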